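# Limits of memoryless scale-free globalization strategies for Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Globalized Newton solvers often rescale the equations at every iteration, which places them outside the standard convergence theory. We determine how much of that theory can be recovered in $n\ge2$ unknowns. We consider deterministic strategies that keep no memory, use one Jacobian per iteration, and are insensitive to the scaling of the equations and to the common unit and the signs of the unknowns. We prove that a line search of this kind which converges on all smooth uniformly nonsingular systems has a hidden merit function: a fixed monomial $\prod_i|F_i|^{w_i}$, with $\sum_iw_i=1$, that never increases while the residual components are nonzero. Every such exponent vector occurs. Consequently, on suitable almost linear systems the line search rejects the full Newton step infinitely often, or needs $\Omega(1/\delta)$ iterations to halve a residual whose smallest component has relative size $\delta$. A new componentwise backtracking method attains this bound and is globally and q-quadratically convergent. For globally convergent strategies with arbitrary trial steps that have no cycles on polynomial systems, the optimal cost near the identity map is $\Theta(\log\log(1/\delta))$ function evaluations.

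*AMS subject classifications:* 65H10; 65Y20; 65F35

*Keywords:* Newton methods; Globalization strategy; Row scaling; Merit function; Lower bounds

## 1. Introduction

We consider a system of nonlinear equations

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n,\quad n\ge 2. \tag{1.1}$$

Bellavia and Berrone [2] study three globalizations of the inexact Newton method for (1.1): backtracking (INB), an elliptical subspace trust region (ESTR) and a hybrid of the two (HIN). Their analysis builds on [8] and relies on the fixed merit function $\|F\|$. For the hybrid method, under standard assumptions, a limit point with nonsingular Jacobian is a root, the whole sequence converges to it, and the full step is eventually accepted [2, Theorem 3.3].

The most robust codes in their Navier–Stokes experiments have one more ingredient. Following [12], each equation is divided at each iteration by the 1-norm of the corresponding row of the Jacobian. This frees the solver from the units of the equations, but the merit function now changes from step to step. We ask whether the convergence theorem can be extended to this setting, possibly with a better acceptance test.

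It is known that a changing merit function can produce cycles. Chamberlain [5] gave examples in constrained optimization. The closest earlier result is due to Ascher and Osborne [1], who constructed a cycle for Deuflhard's natural level function [7]. The restrictive monotonicity test of Bock, Kostina and Schlöder [3] excludes cycles of length two. Potschka's backward step control [13] is independent of the scaling of the equations, and converges when its tolerance is below a threshold that depends on the problem. Each of these results concerns a particular test. To our knowledge, they leave open whether one memoryless scale-free line search can converge on all uniformly nonsingular systems, and at what cost.

We answer both questions. Our main theorem shows that every such line search, however it is designed, is monotone with respect to a monomial in the residual components. This recalls Nash's bargaining theorem [10], where independence of units also leads to a product, but here the monomial is forced by convergence. Two limitations follow. Eventual acceptance of the full step must be given up, and a small residual component slows the method in inverse proportion to its size. We then construct a globally and quadratically convergent line search that pays this price, up to a factor depending on $n$. We also treat arbitrary trial steps, under an additional assumption excluding cycles.

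The lower bounds use the resisting oracle technique of Nemirovsky and Yudin [11]. The main difficulty is to close an exact cycle against an arbitrary, possibly discontinuous, rule while keeping $F$ a diffeomorphism. The proofs are collected in the Appendix.

## 2. Row scaling and memoryless strategies

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1=(1,\dots,1)^T$, and products and quotients of vectors are componentwise. The Newton step $s=-F'(x)^{-1}F(x)$ is computed exactly.

We denote by $\mathcal H$ the class of $C^\infty$ maps $F:\mathbb R^n\to\mathbb R^n$ for which $F'$, $(F')^{-1}$ and $F''$ are bounded, and we call these systems *uniformly nonsingular*. By Hadamard's theorem each of them is a diffeomorphism of $\mathbb R^n$, so it has exactly one root.

### 2.1. The scaled methods

At iteration $k$, the scaling of [2, Section 4.3] replaces $F$ by $W(x_k)F$, where

$$W(x)=\operatorname{diag}\Big(1\Big/\sum_j|F'(x)_{ij}|\Big).$$

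An example in the spirit of [1] shows that the convergence theorems do not survive this change. For $K>1$, Lemma A.1 provides $F\in\mathcal H$ in two unknowns with

$$F(x)=\begin{pmatrix}1&0\\0&K\end{pmatrix}(x-e_1)\ \text{ near }0,\qquad F(x)=\begin{pmatrix}0&-K\\1&0\end{pmatrix}x\ \text{ near }e_1 .$$

Newton's method alternates between $0$ and $e_1$, and each step divides the current scaled residual norm by $K$. The steps have length one, also in the elliptical norm of [2]. Hence, for large $K$, the scaled INB, HIN and ESTR methods, with the initial radius $\Delta_0=1$ used there, accept these steps forever. We now look beyond these particular tests.

### 2.2. The class of strategies

A *memoryless strategy* is a deterministic procedure for performing one iteration. It receives $y=F(x)\ne0$ and the nonsingular matrix $J=F'(x)$. It then chooses distinct nonzero trial steps $p_1,p_2,\dots$ one at a time, and receives the values $F(x+p_j)$. Finally it accepts one trial point as the next iterate.

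Every decision may be an arbitrary function of the data received during the current iteration. We require only that the iteration end after finitely many trials when $F\in\mathcal H$, and that a trial point which is a root be accepted at once, ending the run. The strategy is a *line search* if $p_j=\lambda_js$ with $\lambda_j\in(0,1]$.

Let $D$ be any nonsingular diagonal matrix, and let $P=c\operatorname{diag}(\pm1,\dots,\pm1)$ with $c>0$. The strategy is *scale-free* if replacing $(y,J)$ by $(Dy,DJP^{-1})$, and multiplying all returned values by $D$, replaces each $p_j$ by $Pp_j$ and leaves the accepted index unchanged. The scaled INB method with exact steps is a memoryless scale-free line search. So is backtracking on the natural level function. The ESTR and HIN methods carry a radius between iterations, so they are not memoryless.

**Definition 2.1.** A memoryless scale-free strategy is *admissible* if it converges to the root for every $F\in\mathcal H$ and every starting point, and in addition

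(i) it is a line search, or

(ii) it has no periodic run on any polynomial system.

Condition (ii) holds for every strategy whose limit points with nonsingular Jacobian are always roots, as in [2, Theorem 3.1].

## 3. The lower bounds

### 3.1. The hidden merit function

For $w\in\mathbb R^n$ and a vector $y$ with no zero component, let

$$\Phi_w(y)=\prod_{i=1}^n|y_i|^{w_i}.$$

**Theorem 3.1.** *For every admissible strategy there is $w\in\mathbb R^n$, with at least one positive entry, such that*

$$\Phi_w(F(x_{k+1}))\le\Phi_w(F(x_k)) \tag{3.1}$$

*for every $F\in\mathcal H$ and every step at which neither residual has a zero component. For a line search one can take $\sum_iw_i=1$.*

The vector $w$ depends only on the strategy. Some of its entries may be negative, and Theorem 4.3 shows that this cannot be excluded.

### 3.2. Acceptance of the full step

We write $\|\cdot\|_{C^j}$ for the largest supremum norm of the derivatives of orders $0,\dots,j$.

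**Theorem 3.2.** *Let the strategy be admissible, $0<\varepsilon\le1/4$ and $x_0\neq0$. There is $F\in\mathcal H$ with $\|F-\mathrm{id}\|_{C^2}\le\varepsilon$ such that the run from $x_0$ is infinite and infinitely many of its steps differ from the Newton step.*

On this system the undamped Newton method converges from every point. Thus, with exact linear solves, no admissible strategy retains conclusion (c) of [2, Theorem 3.3].

### 3.3. The cost of a small residual component

Let $y^{i,\delta}$ be the vector $\mathbf 1$ with its $i$th entry replaced by $\delta\in(0,1)$. Fix a smooth compactly supported function $\varphi$ with $\varphi(t)=t^2$ on $[0,1]$. For $\varepsilon>0$ with $\varepsilon\sup|\varphi'|\le1/2$, set

$$F(x)=x+\varepsilon\varphi(\bar x)\mathbf 1,\qquad \bar x=\frac1n\sum_jx_j. \tag{3.2}$$

This map belongs to $\mathcal H$. From the point with residual $y^{i,\delta}$, one Newton step gives $\|F\|_\infty\le\varepsilon$, whatever $\delta$ is.

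**Theorem 3.3.** *For every admissible line search there is an index $i$ with the following property. If $F$ is given by (3.2), $F(x_0)=y^{i,\delta}$ and $\delta\le(\varepsilon/64)^n/(16n^2)$, then at least*

$$\frac{\varepsilon}{3000\,n^2\,\delta}$$

*iterations are needed to reach $\|F(x_k)\|_\infty\le1/2$.*

Other search directions can reduce this cost, but they cannot keep it bounded.

**Theorem 3.4.** *Let the strategy be admissible and $0<\varepsilon\le1/4$. There are an index $i$ and a constant $C$ such that the following holds for all small $\delta$. For some $F\in\mathcal H$ with $\|F-\mathrm{id}\|_{C^2}\le\varepsilon$ and $F(x_0)=x_0=y^{i,\delta}$, the strategy uses at least $\log_2\log(1/\delta)-C$ function evaluations to reach an iterate with $\|F(x_k)\|_\infty\le1/2$.*

## 4. Methods attaining the bounds

### 4.1. Componentwise backtracking technique

At $x_k$ let $I_k=\{i:F_i(x_k)\ne0\}$, and for $i\in I_k$ put $r_i(\lambda)=F_i(x_k+\lambda s_k)/F_i(x_k)$. We use the test

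$$0<\max_{i\in I_k}r_i(\lambda)^2\le\Big(1-\frac\lambda2\Big)\min_{i\in I_k}|r_i(\lambda)|. \tag{4.1}$$

When no component vanishes, (4.1) forces a decrease of $\|DF\|^2/\min_i|(DF)_i|$ for all row scalings $D$ at once. The idea of balancing the size of a residual against its smallest components comes from interior point potentials; see [9] for their use with nonlinear equations.

**CNB Method** (Componentwise Newton backtracking)

Given $x_k$; stop whenever a trial point is a root.

1. Compute the Newton step $s_k$ and $q=\|W(x_k)F(x_k+s_k)\|/\|W(x_k)F(x_k)\|$.
2. If $(n+1)q\le1/2$, try $\lambda=1-jq$ for $j=1,\dots,n+1$. Accept the first value satisfying (4.1) and $\min_{i\in I_k}|r_i(\lambda)|\ge q/4$.
3. If no value has been accepted, accept the first of $\lambda=1/2,1/4,\dots$ satisfying (4.1).
4. Set $\lambda_k=\lambda$ and $x_{k+1}=x_k+\lambda_ks_k$.

This is a memoryless scale-free line search with no problem-dependent parameter. Step 2 stops just short of the Newton point, at a place where no component is accidentally cancelled.

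**Theorem 4.1.** *Let $F$ be continuously differentiable. Each CNB iteration at a point with nonsingular Jacobian is finite. Moreover:*

(a) *If an infinite run has a limit point $x^*$ with $F'(x^*)$ nonsingular, then $F(x^*)=0$ and $x_k\to x^*$.*

(b) *If in addition $F'$ is Lipschitz continuous near $x^*$, the convergence is q-quadratic.*

(c) *If $F'$ has Lipschitz constant $L$ and $\|(F')^{-1}\|\le\mu$ on $\mathbb R^n$, the method converges from every point. If also $F(x_0)$ has no zero component and*

$$h_0=\frac{L\mu^2\|F(x_0)\|^2}{\min_i|F_i(x_0)|},$$

*then $|F_i(x_k)|\le(3/4)^j|F_i(x_0)|$ for all $i$, $j\ge0$ and $k\ge\lceil32h_0\rceil+j$.*

In particular, CNB is admissible. For the system of Theorem 3.3 we have $h_0\le4\sup|\varphi''|\,\varepsilon\sqrt n/\delta$. In its stated range, that lower bound therefore has the correct order in both $\varepsilon$ and $\delta$.

### 4.2. A hybrid procedure

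To attain the bound of Theorem 3.4, we first try to solve $F(z)=F(x_k)/4$ by the classical finite difference Newton method [6].

**HCN Method** (Hybrid componentwise Newton method)

Given $x_k$; stop whenever a trial point is a root.

1. If $F(x_k)$ has a zero component, go to Step 4.
2. Set $J=F'(x_k)$, $G(z)=J^{-1}(F(z)-F(x_k)/4)$ and $z=x_k$. Let $v_1,\dots,v_n$ be the normalized columns of $J^{-1}\operatorname{diag}(F(x_k))$.
3. Repeat:
   - 3.1. With $\tau=\|G(z)\|$, define $B$ by $Bv_j=(G(z+\tau v_j)-G(z))/\tau$. If $B$ is singular, go to Step 4.
   - 3.2. Replace $z$ by $z-B^{-1}G(z)$. If $\|G(z)\|>\tau/2$, go to Step 4.
   - 3.3. If the ratios $F_i(z)/F_i(x_k)$ satisfy (4.1) with $\lambda=1$, set $x_{k+1}=z$ and end the iteration.
4. Perform one CNB iteration from $x_k$.

**Theorem 4.2.** *The HCN method is admissible. There are $\varepsilon_0>0$ and $C$, depending only on $n$, with the following property. If $\|F-\mathrm{id}\|_{C^2}\le\varepsilon_0$ and $\delta\le|F_i(x_0)|\le1$ for all $i$, where $0<\delta\le1/4$, then the first iteration at least halves every residual component and uses at most $(n+1)\log_2\log(1/\delta)+C$ function evaluations.*

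### 4.3. Sharpness of the hidden merit function

**Theorem 4.3.** *For every $w$ with $\sum_iw_i=1$ there is an admissible line search for which $w$ is the only vector with sum one that satisfies the conclusion of Theorem 3.1.*

## 5. Conclusions

- Row scaling invariance is compatible with global and quadratic convergence of a memoryless line search, in every dimension.
- For admissible strategies it is incompatible with eventual full Newton steps, and with a cost bound independent of the smallest residual component.
- Memory removes both obstacles. Storing $W(x_0)$ and applying the methods of [2] to $W(x_0)F$ preserves row scaling invariance as well as their convergence theorems.

These are worst-case results over smooth systems, and we make no claim about the flow benchmarks of [2]. The lower bounds do not cover randomized strategies or strategies that evaluate Jacobians at trial points.

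## Appendix A

We begin with two standard constructions.

**Lemma A.1.** *Let $z_1,\dots,z_N$ be distinct points, let $y_1,\dots,y_N$ be distinct points, and let $\det J_j>0$. There is $F\in\mathcal H$ with $F(x)=y_j+J_j(x-z_j)$ near each $z_j$.*

**Proof.** Since $n\ge2$, there are smooth paths $z_j(t)$ from $z_j$ to $y_j$ that are pairwise distinct at each $t\in[0,1]$. Choose smooth paths $J_j(t)$ of nonsingular matrices from the identity to $J_j$. Take a smooth compactly supported time-dependent vector field equal to $\dot z_j+\dot J_jJ_j^{-1}(x-z_j(t))$ near $z_j(t)$. Its time-one map has the required form. It is a diffeomorphism equal to the identity outside a compact set, so it belongs to $\mathcal H$. □

**Lemma A.2.** *Let $F_0\in\mathcal H$ and $0<\gamma\le1/(2\sup\|(F_0')^{-1}\|)$. Simulate a strategy on $F_0$, allowing the current map to be changed before each evaluation. Suppose that the $j$th change adds a smooth function of $C^{j+1}$ norm at most $2^{-j}\gamma$, which vanishes near the starting point and near all earlier trial points. Then the maps converge to some $F\in\mathcal H$, and the strategy behaves on $F$ exactly as in the simulation. In particular, each simulated iteration is finite. If there are only finitely many changes, the same bounds in $C^2$ suffice.*

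**Proof.** The series converges in every $C^j$, and its sum has $C^2$ norm at most $\gamma$. Thus $F\in\mathcal H$. No value or Jacobian is altered after it has been supplied. □

A *record* consists of the data of one iteration on some $F\in\mathcal H$ at a point with residual $\mathbf 1$: the Jacobian $J$, the trial steps $p_j$, the returned values $r_j$ and the accepted index. We require that the accepted value $r$, called the *ratio*, have no zero component. The vectors $\mathbf 1,r_1,r_2,\dots$ are distinct because $F$ is injective. They are nonzero because a root would have been accepted.

Since the strategy is scale-free, a record can be replayed. Let $y$ have no zero component and let $P$ be as in Section 2.2. For any map satisfying

$$F(x)=y,\qquad F'(x)=\operatorname{diag}(y)JP^{-1},\qquad F(x+Pp_j)=y\,r_j\ \text{ for all }j, \tag{A.1}$$

the strategy moves from $x$ to $x+Pp$, where $p$ is the accepted step. The new residual is $yr$. Conversely, every step considered in Theorem 3.1 gives a record with ratio $F(x_{k+1})/F(x_k)$.

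Let $V\subset\mathbb R^n$ be the set of vectors $\log|r|$, where $r$ ranges over all ratios. Inequality (3.1) says that $w^Tv\le0$ on $V$.

**Lemma A.3.** *Let $J$ be nonsingular. Let $U=\mathbb R^n$ or, for a line search, let $U$ be any open neighborhood of $\mathbf 1$. Suppose that before each evaluation a dense subset $Z_j$ of $U$ is prescribed, possibly depending on the earlier values. Then there is a record with Jacobian $J$ and $r_j\in Z_j$ for all $j$.*

**Proof.** Remove from $Z_j$ the vectors with a zero component. Start at $x=0$ with $F_0(x)=\mathbf 1+J\psi(x)$, where

$$\psi(t)=\tau t+(1-\tau)\tau\tanh(t/\tau),\qquad 0<\tau<1,$$

acts componentwise. Then $F_0\in\mathcal H$ and $F_0'(0)=J$. For small $\tau$, the image of the Newton segment is a compact subset of $U$. Take $\gamma$ in Lemma A.2 smaller than its distance from the complement of $U$. The current value at each trial point then lies in $U$, and an arbitrarily small bump moves it into $Z_j$. □

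**Lemma A.4.** *Suppose that no $w\ne0$ satisfies $w^Tv\le0$ on $V$. Then the set $S$ of nonempty finite sums of elements of $V$ is dense in $\mathbb R^n$.*

**Proof.** By separation, the convex cone generated by $V$ is $\mathbb R^n$. Given $v\in V$, write $-v=\sum_j\alpha_jv_j$ with $\alpha_j>0$ and $v_j\in V$. By Dirichlet's simultaneous approximation theorem, there are arbitrarily large integers $N$ for which all $N\alpha_j$ are as close as we wish to positive integers $m_j$. Then $(N-1)v+\sum_jm_jv_j\in S$ is as close as we wish to $-v$. Hence $\overline S$ is a closed subgroup of $\mathbb R^n$.

If this subgroup were proper, it would have empty interior. Lemma A.3 would then give a ratio with $\log|r|\notin\overline S$, contradicting $V\subset S$. □

A *chain* is a finite sequence of records together with residuals $y_0,\dots,y_m$ without zero components, where $y_k/y_{k-1}$ is the ratio of the $k$th record. Its *values* are $y_0$ and all the vectors $y_{k-1}r_j$, with $r_j$ a returned value of the $k$th record. The chain is *simple* if these values are pairwise distinct.

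Fix a set $E$ of $4n$ vectors that positively spans $\mathbb R^n$ and in which any $n$ vectors are independent. A small generic perturbation of two copies of $\{\pm e_1,\dots,\pm e_n\}$ will do. For each $e\in E$ fix a matrix $J_e$ with $J_ee=-\mathbf 1$ and $\det J_e>0$.

**Lemma A.5.** *Let the strategy be a line search satisfying the assumption of Lemma A.4. Let $O\subset(0,\infty)^n$ be open and nonempty, and let $X$ be a finite set with $\mathbf 1\notin X$. There is a simple chain from a point of $O$ to $\mathbf 1$ with no value in $X$. It can be chosen to contain, for each $e\in E$, a record with Jacobian $J_e$ that starts at a positive residual.*

**Proof.** Since $2S$ is dense, there are records $R_1,\dots,R_m$ such that the reciprocal of the product of their ratios lies in $O$. Here each record is used an even number of times, so that the product is positive. Call a record a *spacer* if all its returned values lie in a small neighborhood $U\subset(0,\infty)^n$ of $\mathbf 1$.

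We build the chain backwards from $\mathbf 1$. First we prepend one spacer with Jacobian $J_e$ for each $e\in E$. Then, for $k=m,\dots,1$, we prepend the pair formed by $R_k$ followed by a spacer. The number of spacers is fixed, so the chain starts in $O$ if $U$ is small enough.

It remains to avoid repeated values. Suppose that the chain built so far starts at $y$, and let $Y$ be the union of $X$ and its values. When prepending a spacer alone, put $A=\{\mathbf 1\}$. When prepending a pair, put $A=\{\mathbf 1/r,\,r_1/r,\,r_2/r,\dots\}$, using the data of $R_k$. The listed elements of $A$ are distinct and nonzero.

If the spacer has returned values $u_1,u_2,\dots$ and accepts $u_j$, the new values are the vectors $ya/u_j$ with $a\in A\cup\{u_l:l\ne j\}$. We impose

$$ya/u_j\notin Y\qquad\text{for all }j\text{ and all }a\in A\cup\{u_l:l\ne j\}. \tag{A.2}$$

Given the earlier returned values, (A.2) excludes only a nowhere dense set for the next one. Lemma A.3 therefore supplies such a spacer. Since $y\in Y$, condition (A.2) also implies that the $u_l$ are distinct and lie outside $A$. Thus the new values are distinct and avoid $Y$. □

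**Proof of Theorem 3.1.** Suppose that no $w\neq0$ satisfies $w^Tv\le0$ on $V$. We construct a periodic run in each case of Definition 2.1.

*Case (i).* Apply Lemma A.3 with $U=(0,\infty)^n$, choosing the returned values $u_j$ as follows. Each $u_j$ is the start of a chain $\mathcal C_j$ from Lemma A.5 that avoids $u_1,\dots,u_{j-1}$, and $u_j$ is not a value of $\mathcal C_1,\dots,\mathcal C_{j-1}$. These choices are dense in $U$. If $u_j$ is accepted, this record followed by $\mathcal C_j$ is a chain from $\mathbf 1$ to $\mathbf 1$ whose values are distinct, apart from the two endpoints.

We now place this closed chain in the space of the unknowns. Let it have $m$ records, with Jacobians $J_k$ and accepted steps $p^{(k)}$. Choose diagonal sign matrices $\Sigma_k$ with $\det(\operatorname{diag}(y_{k-1})J_k\Sigma_k)>0$, taking the identity for the records associated with $E$. Put $d_k=\Sigma_kp^{(k)}$ and $P_k=c_k\Sigma_k$, with $c_k>0$. The iterates $x_k=\sum_{l\le k}c_ld_l$ close up exactly when $c$ belongs to

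$$\mathcal L=\Big\{c\in\mathbb R^m:\sum_kc_kd_k=0\Big\}.$$

The $d_k$ include a positive multiple of each vector of $E$, so $\mathcal L$ contains a strictly positive vector.

A trial point of the $k$th record is $x_{k-1}+\nu c_kd_k$ with $\nu>0$. The difference of two trial points therefore has the form $\sum_ka_kc_kd_k$. If they belong to the same record, $a$ has exactly one nonzero entry. Otherwise, up to sign,

$$a=(0,\dots,0,\,1-\nu,\,1,\dots,1,\,\nu',\,0,\dots,0),\qquad \nu,\nu'>0.$$

Since $m\ge3$, the list $a$ is not constant. It takes at most four values.

Suppose that this difference vanishes for all $c\in\mathcal L$. Then it factors through the map $c\mapsto\sum_kc_kd_k$, so some matrix $T$ satisfies $Td_k=a_kd_k$ for all $k$. At least $n$ vectors of $E$ share an eigenvalue. Hence $T$ is a multiple of the identity and $a$ is constant, a contradiction.

Thus all trial points are distinct for a generic positive $c\in\mathcal L$. Their prescribed values are also distinct. Lemma A.1, with the identity as Jacobian at the rejected points, gives $F\in\mathcal H$ satisfying (A.1) for every record. The run from $x_0=0$ is periodic, contradicting convergence on $\mathcal H$.

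*Case (ii).* By Lemmas A.3 and A.4, some ratio satisfies $-\log|r|\in S$. Hence there are $m\ge2$ records whose ratios multiply to a vector of signs. Replay them twice, first with $P_k=c_kI$ and then with $P_k=-c_kI$. Both the residual and the iterate return to their initial values.

Each trial point is a linear function of $(c_1,\dots,c_m)$. Its list of vector coefficients is

$$(p^{(1)},\dots,p^{(k-1)},p,0,\dots,0)\quad\text{or}\quad(0,\dots,0,p^{(k)}-p,p^{(k+1)},\dots,p^{(m)}),$$

where $p\ne0$ is a trial step of the $k$th record. Lists of the same type are distinct. If lists of different types were equal, their first entries would force $k=1$ in both, and their second entries would then differ. So the trial points are distinct for generic positive $c$. Hermite interpolation gives a polynomial map satisfying all the conditions (A.1), contradicting (ii).

In both cases we conclude that (3.1) holds for some $w\neq0$.

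For a line search, take a separable $F\in\mathcal H$ with $F_i(x)=\exp(x_i+\kappa w_ix_i^2)$ for $x_i\in[-1,0]$, where $\kappa>0$ is small. At $x=0$ we have $s=-\mathbf 1$. For the accepted $\lambda$, inequality (3.1) reads

$$-\lambda\sum_iw_i+\kappa\lambda^2\|w\|^2\le0.$$

Thus $\sum_iw_i>0$, and we can normalize $w$.

For a general strategy, Lemma A.2 provides a run on some $F\in\mathcal H$ in which no residual component ever vanishes. This run converges to the root. If $w$ had no positive entry, $\Phi_w(F(x_k))$ would tend to infinity, contradicting (3.1). □

**Proof of Theorem 3.2.** Choose $i$ with $w_i>0$. We use Lemma A.2 with $F_0=\mathrm{id}$ and $\gamma=\varepsilon$. The current map will always equal $x-z$ near its root $z$. Since $\|F'-I\|\le1/4$, a Newton step multiplies the distance to $z$ by at most $2/3$. Every undamped Newton orbit of the current map therefore reaches $z$ in finitely many steps.

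We keep a finite set of protected points, near which the map is never changed again. It contains $x_0$ and all evaluated points, and it never contains the current root. We change the map only when the strategy is about to evaluate it at that root $z$. We then proceed as follows.

First protect the points that precede $z$ on the undamped Newton orbit of the current iterate. Choose a cutoff $\chi$ equal to one near $z$, supported in the region where the map equals $x-z$ and away from the protected points. Add $\chi(x)y$, where $y_j=\tau$ for $j\ne i$ and $y_i=\eta\in(0,\tau]$. For small $\tau$, the Newton step from $z$ leads to $z'=z-y$, and $\chi=1$ on the ball of radius $\tau/2$ about $z'$. This ball does not contain $z$.

Next add a bump supported in that ball and equal to $\tau'\mathbf 1$ on the concentric ball of radius $\tau/4$. We can choose $\tau$ and then $\tau'>0$, independently of $\eta$, so that the combined change meets the norm bound and the new root $z'-\tau'\mathbf 1$ lies inside the smaller ball. Finally take $\eta$ so small that $\Phi_w(y)<\Phi_w(\tau'\mathbf 1)$, and protect $z$ and $z'$.

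On the limit map $F$ the strategy never finds a root. Suppose that all its steps from iteration $k_0$ on are Newton steps. If no change occurred from iteration $k_0$ on, these steps would reach the root, which is impossible. If a change did occur, the iterates would visit the corresponding points $z$ and $z'$ in succession, contradicting (3.1). □

**Proof of Theorem 3.3.** Choose $i$ with $w_i\ge1/n$. Note that $\varepsilon\le1/4$ and that the mean of $x_0$ lies in $(0,1)$. For $\bar x\in(0,1)$, the Newton step has mean $-\sigma$, where

$$\sigma=\frac{\bar x+\varepsilon\bar x^2}{1+2\varepsilon\bar x}\in(0,\bar x).$$

Hence the mean stays in $(0,1)$, and $F(x+\lambda s)=(1-\lambda)F(x)+\varepsilon\lambda^2\sigma^2\mathbf 1$.

Let $b_k=F_i(x_k)$, and let $a_k$ be the common value of the other components. Then $a_0=1$, $b_0=\delta$ and

$$a_{k+1}=(1-\lambda_k)a_k+\varepsilon\lambda_k^2\sigma_k^2,\qquad b_{k+1}=(1-\lambda_k)b_k+\varepsilon\lambda_k^2\sigma_k^2 . \tag{A.3}$$

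The numerator of $\sigma_k$ is the mean of $F(x_k)$. By induction, $0<b_k\le a_k\le1$ and $a_k/4\le\sigma_k\le a_k$. Theorem 3.1 gives $b_k^{w_i}a_k^{1-w_i}\le\delta^{w_i}$, so

$$b_k\le\delta a_k^{1-n}. \tag{A.4}$$

Let $N$ be the first index with $a_N\le1/2$. For $k<N$ we have $\sigma_k\ge1/8$ and

$$a_{k+1}\ge(1-\lambda_k)/2+\varepsilon\lambda_k^2/64\ge\varepsilon/64.$$

By (A.3) and (A.4), $\varepsilon\lambda_k^2/64\le b_{k+1}\le\delta(64/\varepsilon)^{n-1}$. The assumption on $\delta$ yields $\lambda_k\le1/(4n)$.

Since $a_k\ge1-\sum_{l<k}\lambda_l$, there is a first $M\le N$ with $\sum_{k<M}\lambda_k\ge1/(4n)$. This sum is at most $1/(2n)$. Thus $a_M^{n-1}\ge1/2$, and (A.4) gives $b_M\le2\delta$. On the other hand, (A.3) and the Cauchy–Schwarz inequality give

$$b_M\ge\frac34\cdot\frac{\varepsilon}{64}\sum_{k<M}\lambda_k^2\ge\frac{3\varepsilon}{4096\,n^2M}.$$

Therefore $N\ge M\ge3\varepsilon/(8192\,n^2\delta)$, which implies the claim. □

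**Proof of Theorem 3.4.** Choose $i$ with $w_i>0$, and fix an integer $N$. Simulate the strategy on the identity map from $z_0=y^{i,\delta}$. Let $z_1,z_2,\dots$ be the trial points of the whole run, and let $d_j$ be the smaller of $1$ and the distance from $z_j$ to $\{z_0,\dots,z_{j-1}\}$. Write $g(z)=\min_l|F_l(z)|$.

For $j\le N$ with $d_j>0$, add a bump of radius $d_j/2$ about $z_j$, with $C^2$ norm at most $2^{-j}\varepsilon$, that pushes every component away from zero. This achieves

$$g(z_j)\ge\kappa2^{-j}d_j^2,\qquad \kappa=\kappa(n,\varepsilon)\in(0,1].$$

The resulting $F$ is 2-Lipschitz, and none of its components vanishes at $z_0,\dots,z_N$.

Put $\rho_0=1/8$ and $\rho_j=\kappa2^{-j}(\rho_{j-1}/4)^2$. We claim that, for $j\le N$,

$$\|F(z_j)\|_\infty\le\tfrac12+\rho_j\quad\Longrightarrow\quad g(z_j)\ge\rho_j .$$

This is vacuous for $j=0$ and immediate when $d_j\ge\rho_{j-1}/4$. Otherwise some earlier $z_l$ satisfies $\|F(z_l)-F(z_j)\|\le\rho_{j-1}/2$. The premise then gives $\|F(z_l)\|_\infty\le\frac12+\rho_{j-1}\le\frac12+\rho_l$. By induction $g(z_l)\ge\rho_{j-1}$, and so $g(z_j)\ge\rho_{j-1}/2\ge\rho_j$.

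The recursion gives $\log(1/\rho_N)\le C_12^N$, with $C_1=C_1(n,\varepsilon)$. If one of $z_1,\dots,z_N$ is an iterate with $\|F\|_\infty\le1/2$, then (3.1) implies $\delta^{w_i}\ge\rho_N^{\|w\|_1}$. This is impossible when $C_1\|w\|_12^N<w_i\log(1/\delta)$. Taking the largest such $N$ proves the theorem. □

**Proof of Theorem 4.1.** Test (4.1) holds whenever

$$0<\lambda\le1/2\quad\text{and}\quad|r_i(\lambda)-(1-\lambda)|\le\lambda/16\ \text{ for all }i\in I_k, \tag{A.5}$$

because

$$\Big(1-\frac\lambda2\Big)\Big(1-\frac{17\lambda}{16}\Big)-\Big(1-\frac{15\lambda}{16}\Big)^2=\frac{5\lambda}{16}-\frac{89\lambda^2}{256}>0.$$

Since $r_i(\lambda)=1-\lambda+o(\lambda)$, each iteration is finite.

Ratios satisfying (4.1) are nonzero, so the sets $I_k$ increase and are eventually constant. We consider only iterations from that point on. Put $f_k=\|F(x_k)\|$ and $g_k=\min_{i\in I_k}|F_i(x_k)|$. Test (4.1) gives

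$$|F_i(x_{k+1})|\le\Big(1-\frac{\lambda_k}2\Big)|F_i(x_k)|,\qquad \frac{f_{k+1}^2}{g_{k+1}}\le\Big(1-\frac{\lambda_k}2\Big)\frac{f_k^2}{g_k}. \tag{A.6}$$

(a) Suppose that $F(x^*)\ne0$. By (A.6), both $f_k$ and $g_k$ are bounded away from zero. Near $x^*$ the Newton steps are bounded and $F'$ is uniformly continuous. Hence, at iterates near $x^*$, (A.5) holds for all $\lambda$ below a fixed positive number. Infinitely many $\lambda_k$ are then bounded away from zero, so $f_k\to0$, a contradiction.

Thus $F(x^*)=0$ and $f_k\downarrow0$. In a ball about $x^*$, both $\|x-x^*\|$ and the length of the Newton step are at most $C\|F(x)\|$. Once an iterate lies in this ball with $f_k$ small enough, all later iterates do too, and $x_k\to x^*$.

(c) Let $h_k=L\mu^2f_k^2/g_k$. For $i\in I_k$ we have

$$|r_i'(\lambda)+1|\le\lambda h_k,\qquad|r_i(\lambda)-(1-\lambda)|\le\lambda^2h_k/2. \tag{A.7}$$

By (A.5), $\lambda_k\ge\min\{1/2,\,1/(16h_k)\}$. Since $h_k$ does not increase, $f_k\to0$, and the iterates converge because $F$ is a diffeomorphism.

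If $F(x_0)$ has no zero component, these estimates hold from $k=0$. While $h_k>1/8$, (A.6) lowers $h_k$ by at least $1/32$ per iteration. Afterwards $\lambda_k\ge1/2$, so each iteration multiplies every $|F_i|$ by at most $3/4$.

(b) For large $k$, (A.7) holds with local constants $L$ and $\mu$. As in (c), $h_k\to0$. Near $x^*$ the matrices $W$ and $W^{-1}$ are bounded. Hence $q\le Cf_k$, and every candidate in Step 2 satisfies

$$\|F(x_k+\lambda s_k)\|\le\|F(x_k+s_k)\|+Cq\|s_k\|\le C'qf_k. \tag{A.8}$$

Let $Q_k=f_k^3/g_k^2$. If Step 2 accepts, then $g_{k+1}\ge qg_k/4$, and (A.8) gives $Q_{k+1}=O(qQ_k)$. If Step 3 accepts and $k$ is large, then $\lambda_k=1/2$ and $r_i=1/2+o(1)$, so $Q_{k+1}\le(1/2+o(1))Q_k$. Therefore $Q_k\to0$.

For large $k$ we have $(n+1)q\le1/2$ and $r_i'\le-1/2$ on $[0,1]$. The values of $r_i$ at different candidates are thus at least $q/2$ apart. For each $i$, at most one candidate has $|r_i|<q/4$. So one of the $n+1$ candidates has $\min_i|r_i|\ge q/4$. For this candidate, (A.8) gives

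$$\max_ir_i^2\le(C'qf_k/g_k)^2=O(qQ_k)\le q/8$$

when $k$ is large, and (4.1) holds. Step 2 therefore accepts at all late iterations, and (A.8) yields $f_{k+1}=O(f_k^2)$. Since $f_k$ is comparable to $\|x_k-x^*\|$, the convergence is q-quadratic. □

**Proof of Theorem 4.2.** Under the transformations of Section 2.2, the vectors $G(z)$ and $\tau v_j$ are multiplied by $P$, and $B$ becomes $PBP^{-1}$. Hence the method is scale-free. Step 3 is finite: if $\|G(z)\|$ keeps halving, all ratios tend to $1/4$ and the test is passed.

Every step that does not reach a root satisfies (4.1), either with $\lambda_k=1$ or with the value chosen by CNB. Thus (A.6) holds once $I_k$ is constant, which excludes periodic runs. The proof of Theorem 4.1(c) gives convergence on $\mathcal H$.

For the last assertion, let $C$ denote constants depending only on $n$. For small $\varepsilon_0$ we have $\|G'-I\|\le C\varepsilon_0$, $\|G''\|\le C\varepsilon_0$ and $\|G(x_0)\|\le C$. Each $v_j$ is within $C\varepsilon_0$ of $\pm e_j$. Taylor's formula gives first $\|B-G'(z)\|\le C\varepsilon_0\|G(z)\|$, and then

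$$\|G(z-B^{-1}G(z))\|\le C\varepsilon_0\|G(z)\|^2 .$$

If $\varepsilon_0$ is small enough, Step 4 is never reached, and $\|G(z)\|\le C2^{-2^j}$ after $j$ passes. Once $\|G(z)\|\le\delta/100$, all ratios are within $1/50$ of $1/4$, so the test holds. Each pass costs $n+1$ evaluations, and (4.1) with $\lambda=1$ implies $|r_i|\le1/2$. □

**Proof of Theorem 4.3.** Call $x$ *balanced* if $n|F_i(x)|\ge\|\nabla F_i(x)\|\,\|s\|$ for all $i$. At a balanced point, try the full step and accept it if its vector of ratios $r$ has no zero component and $\Phi_w(r)\le1/2$. In all other cases perform Step 3 of CNB, requiring also $\Phi_w(r)\le1$ when $F(x)$ has no zero component. This line search is memoryless and scale-free, and it satisfies (3.1).

Let $F\in\mathcal H$. For $\lambda\le1/2$ and $\lambda h_k\le1/8$, (A.7) gives

$$\log\Phi_w(r)\le-\lambda+2\|w\|_1\lambda^2h_k.$$

So the additional requirement holds when $\lambda h_k$ is below a constant depending on $w$. In particular each iteration is finite. If only finitely many full steps are taken, convergence follows as in Theorem 4.1(c).

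Otherwise, all residual components are nonzero from the first full step on, and $\Phi_w(F(x_k))\to0$. At balanced points every $|F_i|$ is comparable to $\|F\|$. Since $\sum_iw_i=1$, so is $\Phi_w(F)$. Hence $\|F\|\to0$ along the iterates at which full steps are taken. A full step multiplies $\|F\|$ by a bounded factor, and the intervening steps do not increase it. The run therefore converges.

Finally, apply Lemma A.1 with $F(\mathbf 1)=\mathbf 1$, $F'(\mathbf 1)=I$ and $F(0)=r$. It shows that every positive $r$ with $\Phi_w(r)\le1/2$ is a ratio. Thus $V$ contains the half-space $\{v:w^Tv\le-\log2\}$, and every vector satisfying (3.1) is a nonnegative multiple of $w$. □
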